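\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{A note on scalar weights in block-diagonal\\ Schur-complement preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-diagonal preconditioner with an exact Schur complement solves a $2\times2$ block system in three minimal-residual iterations if the $(2,2)$-block is zero. Southworth and Olivier showed that no fixed count holds for general $(2,2)$-blocks, with either sign on the Schur complement. What happens if the sign is replaced by an arbitrary scalar weight? This note proves that, in exact arithmetic, three iterations reach any prescribed tolerance once the weight is large enough. Conversely, under size, rank and nondegeneracy assumptions, and with the $(1,1)$-block kept exact, the three-step ideal GMRES bound is small only if the other block is relatively close to a large multiple of the Schur complement. With an approximate Schur complement, the large-weight limit restores the rule of two iterations per Schur-complement iteration. For $N\times N$ block matrices with nonsingular successive Schur complements, suitable weights reach any tolerance in $2^h-1$ iterations, where $h$ is the height of the elimination tree of the block pattern. For almost every system with that pattern and sufficiently large blocks, no choice of weights lowers this count, and for geometric weights the count is the Fibonacci number $F_{2h}$. The note closes with a mesh-independent bound for the symmetric limit of a transport discretization.
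\end{abstract}

\section{Weighted block-diagonal preconditioners}\label{sec:intro}

Let $A\mathbf{x}=\bb$ be a real linear system with $N\times N$ blocks $A_{ij}$, where $A_{ii}$ is square of size $n_i$. We call a block matrix \emph{admissible} if all of its leading block principal submatrices are nonsingular, and assume this of $A$ throughout. The successive Schur complements, or \emph{pivots},
\[
S_1:=A_{11},\qquad S_i:=A_{ii}-A_{i,<i}\,A_{<i,<i}^{-1}\,A_{<i,i},
\]
are then nonsingular. For nonzero scalars $\bw=(\omega_1,\dots,\omega_N)$, define
\begin{equation}\label{eq:D}
D_{\bw}:=\diag(\omega_1S_1,\dots,\omega_NS_N).
\end{equation}
Only the ratios of the weights matter to a Krylov method. When $N=2$ we write $S:=S_2$, and \eqref{eq:D} reduces to the family $\diag(A_{11},\omega S)$.

Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. For a preconditioner $P$, put
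\[
\rho_k(P,\bb):=\min_{p\in\Pi_k}\|p(AP^{-1})\bb\|,\qquad
\psi_k(P):=\min_{p\in\Pi_k}\|p(AP^{-1})\|,
\]
in the Euclidean norm. The first quantity is the residual norm of right-preconditioned GMRES after $k$ iterations from a zero initial guess. It is also a lower bound on the true residual of left-preconditioned GMRES, MINRES and CG. The second is the ideal GMRES bound \cite{GT}, and $\rho_k(P,\bb)\le\psi_k(P)\|\bb\|$. All statements refer to exact arithmetic. We start from the following known results.

\begin{proposition}[Known results for $N=2$]\label{prop:known}
\leavevmode
\begin{enumerate}
\item With a block-triangular preconditioner whose diagonal blocks are $A_{11}$ and $S$, GMRES terminates within two iterations \cite{MGW,Ipsen}.
\item If $A_{22}=\mathbf 0$, then $\psi_3(\diag(A_{11},\pm S))=0$ \cite{MGW,Ipsen,SO}.
\item For general $A_{22}$, there is no $k$ independent of $A$ with $\psi_k(\diag(A_{11},\pm S))=0$ \cite{SO}.
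\end{enumerate}
\end{proposition}

The picture for an approximate Schur complement is similar. Block-triangular preconditioning converges like the preconditioned Schur-complement problem \cite{SSR}. Block-diagonal preconditioning takes about twice as many iterations when $A_{22}=\mathbf 0$ \cite{FRSW}, but Southworth and Olivier \cite{SO} observe ratios from about one to about ten when $A_{22}\ne\mathbf 0$. They leave open whether the Schur complement has any optimality property in a block-diagonal preconditioner.

These negative results concern the weights $\omega=\pm1$, and other weights do not look promising at first. The calculation in \cite{SO} extends to show that the eigenvalues $\lambda\neq1$ of the preconditioned operator are the solutions $\lambda\ne1$ of
\begin{equation}\label{eq:quad}
(1-\lambda)(1-\omega\lambda)=t\lambda,\qquad t\in\sigma(S^{-1}A_{22}-I).
\end{equation}
So no weight bounds the number of distinct eigenvalues, and a large weight makes the operator ill conditioned. Exact termination, however, is more than a solver needs. We ask instead: \emph{what is the least $k$ such that every tolerance can be reached in $k$ iterations by choosing the weights?} The answer is finite, and generically it depends only on the elimination tree of the block pattern.

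Weighting a block is an old idea. For $A_{22}=\mathbf 0$, scalings are studied in \cite{FRSW}, and a scalar is tuned for the condition number in \cite{PKV}. The closest work is that of Pearson, Pestana and Silvester \cite{PPS}, who show that a simple scaling in the usual block-diagonal Stokes preconditioner can markedly accelerate MINRES. For more than two blocks, unweighted Schur-complement preconditioners are analyzed for tridiagonal patterns in \cite{SZ} and for arrow patterns in \cite{BB}. Our upper bounds combine two familiar devices. One is the splitting of a graded matrix into scales, for which see \cite{Stewart}. The other is the repetition of small steps to offset a large one, or equivalently of roots at an outlying cluster \cite{Greenbaum,KMSSVY}. To our knowledge the resulting iteration counts, the matching lower bounds, and the characterization of the Schur complement are new.

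Section~\ref{sec:main} states the results, first for two blocks and then for any pattern. Their meaning and limits are discussed in Section~\ref{sec:disc}, and they are proved in Section~\ref{sec:proofs}. Section~\ref{sec:transport} returns to the transport system of \cite{SO}.

\section{Iteration counts with weights}\label{sec:main}

The first theorem shows that the three iterations of the saddle-point case return as $|\omega|\to\infty$, and that this property singles out the Schur complement.

\begin{theorem}[Three iterations, and optimality of the Schur complement]\label{thm:three}
Let $N=2$. There are positive constants $\varepsilon_0,c,C$, depending only on $A$, with the following properties.
\begin{enumerate}
\item Let $\widetilde A_{11}$ and $\tS$ be nonsingular, and put $\varepsilon_1:=\|I-A_{11}\widetilde A_{11}^{-1}\|$ and $\varepsilon_2:=\|I-S\tS^{-1}\|$. If $\varepsilon_1,\varepsilon_2,|\omega|^{-1}\le\varepsilon_0$, then
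\begin{equation}\label{eq:three}
\psi_3\big(\diag(\widetilde A_{11},\omega\tS)\big)\le C\big(|\omega|^{-1}+|\omega|\varepsilon_1^2+\varepsilon_2\big).
\end{equation}
In particular, $\psi_3(\diag(A_{11},\omega S))\le C/|\omega|$ for large $|\omega|$.
\item Suppose that $n_1>n_2$, that $A_{12}$ and $A_{21}$ have rank $n_2$, and that $A_{22}$ is not a scalar multiple of $S$. For nonsingular $X$, put
\[
d(X):=\min\Big\{1,\ \inf_{\omega\in\mathbb C\setminus\{0\}}\big(\|I-\omega SX^{-1}\|+|\omega|^{-1}\big)\Big\}.
\]
Then every such $X$ satisfies
\[
c\,d(X)\le\psi_3(\diag(A_{11},X))\le C\,d(X),\qquad \psi_2(\diag(A_{11},X))\ge c .
\]
\end{enumerate}
\end{theorem}

The next theorem allows an approximation $\tS$ of any quality.

\begin{theorem}[The factor of two]\label{thm:two}
Let $N=2$, fix $k\ge0$ and a nonsingular $\tS$, and put $P_\omega:=\diag(A_{11},\omega\tS)$. Let
\[
\bs:=\bb_2-A_{21}A_{11}^{-1}\bb_1,\qquad \sigma_k:=\min_{q\in\Pi_k}\|q(S\tS^{-1})\bs\|,
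\]
so that $\sigma_k$ is the $k$th GMRES residual norm for the preconditioned Schur-complement problem. Then
\[
\limsup_{|\omega|\to\infty}\rho_{2k+1}(P_\omega,\bb)\le\sigma_k .
\]
If $\bb_1,Z\bb_1,\dots,Z^k\bb_1$ are linearly independent, where $Z:=A_{12}\tS^{-1}A_{21}A_{11}^{-1}$, then also
\[
\liminf_{|\omega|\to\infty}\rho_{2k+1}(P_\omega,\bb)\ge\sigma_k\big(1+\|A_{21}A_{11}^{-1}\|^2\big)^{-1/2}.
\]
\end{theorem}

Now let $N\ge2$, and let $\cG$ be a simple undirected graph on $\{1,\dots,N\}$ with at least one edge. We say that $A$ has \emph{pattern} $\cG$ if $A_{ij}=\mathbf 0$ whenever $i\ne j$ are not adjacent. Let $\cT(i)$ be the connected component of $i$ in the subgraph induced on $\{1,\dots,i\}$. The \emph{parent} of $i$ is the least $j>i$ adjacent to a vertex of $\cT(i)$, if there is one. This defines the elimination tree, which is a forest if $\cG$ is disconnected. We use two standard facts \cite{Liu}: $\cT(i)$ consists of $i$ and its descendants, and every edge of $\cG$ joins a vertex to one of its ancestors.

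The \emph{level} $\ell(i)$ is $1$ for a leaf, and otherwise one more than the largest level of a child. The \emph{height} is $h:=\max_i\ell(i)\ge2$. Below, ``almost every $(A,\bb)$'' refers to Lebesgue measure on the pairs with pattern $\cG$ and given block sizes. Each such statement also holds within the space of symmetric $A$, and hence for almost every symmetric positive definite (SPD) system.

\begin{theorem}[The optimal count]\label{thm:main}
Let $\cG$ have elimination height $h$.
\begin{enumerate}
\item Define $a_h:=0$ and $a_l:=2^{h-l+1}a_{l+1}-1$ for $l<h$, and let $\omega_i=\tau^{a_{\ell(i)}}$. For every admissible $A$ with pattern $\cG$,
\[
\psi_{2^h-1}(D_{\bw})=O(\tau^{-1})\qquad(\tau\to\infty).
\]
\item There is $n_0=n_0(\cG)$ such that, if all block sizes are at least $n_0$, then almost every $(A,\bb)$ satisfies
\[
\inf_{\bw\in(\mathbb C\setminus\{0\})^N}\rho_{2^h-2}(D_{\bw},\bb)>0 .
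\]
\item If $A$ in part 1 is SPD, then $2^h-1$ iterations of preconditioned CG give a Euclidean relative residual $O(\tau^{-1})$. If $A$ is symmetric with definite pivots, of one sign on each level, and the weights in part 1 are given the signs that make $D_{\bw}$ SPD, then $2^h-1$ iterations of MINRES give a Euclidean relative residual $O(\tau^{-1/2})$.
\end{enumerate}
\end{theorem}

For weights that are increasing powers of one parameter, the order of the residual can be found at every iteration.

\begin{theorem}[Exact orders]\label{thm:orders}
Let $a_1<\dots<a_h$ be real, let $\omega_i=\tau^{a_{\ell(i)}}$, and put $g_l:=\min_{m\ne l}|a_m-a_l|$. Define
\begin{equation}\label{eq:ek}
e_k:=\max_{k_1+\dots+k_h\le k}\ \min_{1\le l\le h}\Big(k_lg_l-\sum_{m>l}k_m(a_m-a_l)\Big),
\end{equation}
where the $k_l$ are nonnegative integers. As $\tau\to\infty$, every admissible $A$ with pattern $\cG$ satisfies $\psi_k(D_{\bw})=O(\tau^{-e_k})$. If all block sizes are at least some $n_0(\cG,k)$, then $\rho_k(D_{\bw},\bb)=\Theta(\tau^{-e_k})$ for almost every $(A,\bb)$. For the geometric weights $\omega_i=\tau^{\ell(i)}$,
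\[
e_k=\lfloor k/F_{2h}\rfloor,
\]
where $F_1=F_2=1$, $F_3=2,\dots$ are the Fibonacci numbers.
\end{theorem}

\subsection{Discussion}\label{sec:disc}

The polynomial behind Theorem~\ref{thm:three} is $(1-\lambda)(1-\omega\lambda)(1-\lambda)$, that is, three Richardson steps of lengths $1,\omega,1$. For large $\omega$, the first step essentially solves with $A_{11}$ alone. The second finds $\mathbf{x}_2$ but disturbs the first block, and the third repairs the first block. Thus the weight lets a Krylov method carry out a block-LDU solve, although it only sees a block-diagonal preconditioner. In terms of \eqref{eq:quad}, there are two clusters, at $1$ and at $1/\omega$, each of relative width $O(1/|\omega|)$. The cluster at $1$ needs a second root because the root at $1/\omega$ magnifies it by $|\omega|$.

With $h$ levels there are $h$ clusters, and each needs one more root than all the clusters nearer to the origin together. This gives $1+2+\dots+2^{h-1}$ roots. The main content of Theorem~\ref{thm:main} is that, generically, no cancellation improves on this. The lower bound covers weights that are complex, out of order, or different within a level. Table~\ref{tab:counts} compares the optimal and geometric choices. For $h=3$, for instance, \eqref{eq:ek} shows that the level weights $(1,\tau^2,\tau^3)$ give a residual $O(1/\tau)$ in seven iterations, while $(1,\tau,\tau^2)$ generically need eight.

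\begin{table}[htb]
\centering
\begin{tabular}{||l||ccccc||}\hline
elimination height $h$ & 2&3&4&5&6\\\hline
best weights, $2^h-1$ & 3&7&15&31&63\\
geometric weights, $F_{2h}$ & 3&8&21&55&144\\\hline
\end{tabular}
\caption{First iteration at which the residual can be made arbitrarily small, for generic systems with large blocks. In the last row, the limit is $\tau\to\infty$.}
\label{tab:counts}
\end{table}

\begin{example}[Orderings]
Reordering the blocks changes both the pivots and $h$. The least height over all orderings is the treedepth $\mathrm{td}(\cG)$ \cite[Ch.~6]{NO}. The best generic count over all orderings and weights is therefore $2^{\mathrm{td}(\cG)}-1$. A generic block-tridiagonal matrix with large blocks needs $2^N-1$ iterations in its natural order, although a block-LU solve uses only $2N-1$ pivot solves. If $N=2^m-1$, nested dissection gives $h=m$ and a count of $N$. An arrow pattern has count $2^N-1$ with the hub first and $3$ with the hub last.
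\end{example}

Structured matrices can do better than generic ones. For example, the symmetric tridiagonal saddle-point matrices of \cite{SZ} have at most $N(N+1)/2$ preconditioned eigenvalues when all diagonal blocks but the first vanish.

Some limits should be kept in mind. The weight needed depends on the tolerance and, in general, on $A$. In Theorem~\ref{thm:two} it also depends on $k$. For large $h$, the weights in Theorem~\ref{thm:main} span far more orders of magnitude than floating-point arithmetic resolves. For two blocks, \eqref{eq:three} suggests a finite choice: $|\omega|\approx1/\varepsilon_1$ gives a three-step reduction of $O(\varepsilon_1+\varepsilon_2)$, which is the order of accuracy of the block solves themselves. This is a statement about inexact blocks, and we do not analyze rounding errors in the Krylov method.

\subsection{Proofs}\label{sec:proofs}

The upper bounds rest on one splitting lemma. For nonzero scalars $\mu_1,\dots,\mu_h$, write
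\[
\delta_l:=|\mu_l/\mu_{l+1}|\quad(1\le l<h),\qquad \delta_0=\delta_h:=0,\qquad \eta_l:=\max(\delta_{l-1},\delta_l).
\]
Call a block matrix \emph{normalized} if it is admissible and all of its pivots are identities. Multiplying on the right by a nonsingular block-diagonal matrix multiplies each pivot by the corresponding block. Hence
\[
\hA:=A\diag(S_1,\dots,S_N)^{-1}
\]
is normalized, and $AD_{\bw}^{-1}=\hA\Omega^{-1}$ with $\Omega:=\diag(\omega_iI)$.

\begin{lemma}[Splitting a graded matrix]\label{lem:split}
Let $K_0$ be admissible with $h\times h$ blocks. Let $K$ be sufficiently close to $K_0$, with pivots $\Sigma_l$ and unit lower block-LU factor $L$. If $\delta:=\max_l\delta_l$ is sufficiently small, then
\[
K\diag(\mu_lI)^{-1}=V\diag(M_l/\mu_l)V^{-1},
\]
where
\[
M_l=\Sigma_l+O(\eta_l),\qquad V=L+O(\delta),\qquad V_{ml}=O(|\mu_m/\mu_l|)\quad(m<l).
\]
The constants depend only on $K_0$. If $h=2$, then $M_1=K_{11}+(\mu_1/\mu_2)K_{12}V_{21}$.
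\end{lemma}

\begin{proof}
Fix $l$, and use the subscripts $-$ and $+$ for the blocks before and after $l$. Either group may be empty. Consider the equation
\begin{equation}\label{eq:ift}
K\begin{bmatrix}X\\ I\\ \Delta_+Y\end{bmatrix}=\begin{bmatrix}\Delta_-X\\ I\\ Y\end{bmatrix}M
\end{equation}
in the unknowns $(X,M,Y)$, with parameters $(K,\Delta_-,\Delta_+)$. At $\Delta_\pm=0$ its unique solution is
\[
X=-K_{--}^{-1}K_{-l},\qquad M=\Sigma_l,\qquad Y=(K_{+l}+K_{+-}X)\Sigma_l^{-1}=L_{+l}.
\]
The linearization in the unknowns at this solution is
\[
(\dot X,\dot M,\dot Y)\mapsto\big(K_{--}\dot X,\ K_{l-}\dot X-\dot M,\ K_{+-}\dot X-Y\dot M-\dot Y\Sigma_l\big),
\]
which is bijective. By the implicit function theorem, \eqref{eq:ift} has a solution that is analytic in the parameters near $(K_0,0,0)$.

Take $\Delta_-=\diag((\mu_m/\mu_l)I)_{m<l}$ and $\Delta_+=\diag((\mu_l/\mu_m)I)_{m>l}$. Both have norm at most $\eta_l$, so the solution is within $O(\eta_l)$ of the one displayed above. Let $M_l:=M$, and let $V_l:=[\Delta_-X;\,I;\,Y]$ be the $l$th block column of $V$. Then \eqref{eq:ift} reads $K\diag(\mu_mI)^{-1}V_l=V_lM_l/\mu_l$. The estimates follow, and $V$ is invertible because it is close to $L$. The last assertion is the first block row of \eqref{eq:ift} for $l=1$.
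\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For part 1, apply Lemma~\ref{lem:split} with $K_0=\hA$, $K=A\diag(\widetilde A_{11},\tS)^{-1}$ and $(\mu_1,\mu_2)=(1,\omega)$. The pivots of $K$ are $A_{11}\widetilde A_{11}^{-1}$ and $S\tS^{-1}$, so $M_l=I+O(\varepsilon_l+|\omega|^{-1})$. For $p(\lambda)=(1-\lambda)^2(1-\omega\lambda)$,
\[
p(M_1)=O\big(|\omega|(\varepsilon_1+|\omega|^{-1})^2\big),\qquad p(M_2/\omega)=O(\varepsilon_2+|\omega|^{-1}).
\]
Since $V$ and $V^{-1}$ are bounded, \eqref{eq:three} follows.

In part 2, the upper bound for small $d(X)$ is part 1 with $\widetilde A_{11}=A_{11}$ and $\tS=X/\omega$. For other $X$ it follows from $\psi_3\le1$, after increasing $C$. For the lower bounds, write
\[
\hA=\begin{bmatrix}I&B\\ H&E\end{bmatrix},\qquad E=A_{22}S^{-1}=I+HB,\qquad
\hA^{-1}=\begin{bmatrix}I+BH&-B\\ -H&I\end{bmatrix}.
\]
By hypothesis, $B$ has a left inverse, $H$ has a right inverse and a nontrivial kernel, and $E$ is not a multiple of $I$. The preconditioned operator is $T=\hA\diag(I,Y)$ with $Y:=SX^{-1}$. Let $p(\lambda)=1-\alpha\lambda-\beta\lambda^2-\gamma\lambda^3$ and $\varepsilon:=\|p(T)\|$. The first block row of $\hA^{-1}p(T)$ gives
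\begin{align}
(1-\alpha-\beta-\gamma)I+B(I-\gamma Y)H&=O(\varepsilon),\label{eq:b11}\\
B\big(I+(\beta+\gamma)Y+\gamma YEY\big)&=O(\varepsilon),\label{eq:b12}
\end{align}
with constants depending only on $A$. Applying \eqref{eq:b11} to a unit vector in $\ker H$ shows that $1-\alpha-\beta-\gamma=O(\varepsilon)$. The one-sided inverses then give $W:=\gamma Y=I+O(\varepsilon)$. If $\varepsilon$ is below a threshold depending only on $A$, this forces $\gamma\ne0$, which proves the bound on $\psi_2$.

For such $\varepsilon$, remove $B$ from \eqref{eq:b12} and multiply on the left by $W^{-1}=I+O(\varepsilon)$. This gives
\[
(2+\beta/\gamma)I+\gamma^{-1}EW=O(\varepsilon).
\]
After lowering the threshold, the distance from $EW$ to the multiples of $I$ is at least half that of $E$. Hence $|\gamma|^{-1}=O(\varepsilon)$, and the choice $\omega=\gamma$ shows that $d(X)=O(\varepsilon)$. Above the threshold the same conclusion holds because $d(X)\le1$.
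\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:split} with $K=K_0=A\diag(A_{11},\tS)^{-1}$ and $(\mu_1,\mu_2)=(1,\omega)$. Put $R:=S\tS^{-1}$ and $H:=A_{21}A_{11}^{-1}$. As $|\omega|\to\infty$,
\[
V\to L=\begin{bmatrix}I&\mathbf 0\\ H&I\end{bmatrix},\qquad
V^{-1}\bb\to\begin{bmatrix}\bb_1\\ \bs\end{bmatrix},\qquad
\omega(M_1-I)\to Z,\qquad M_2\to R .
\]
Because $\lambda^{k+1}$ and $(1-\lambda)^{k+1}$ are coprime, the elements of $\Pi_{2k+1}$ are exactly the polynomials
\[
p(\lambda)=(1-\lambda)^{k+1}q(\omega\lambda)+\lambda^{k+1}f(\omega(\lambda-1)),\qquad q\in\Pi_k,\quad \deg f\le k .
\]
Let $|q|$ and $|f|$ denote norms of the coefficient vectors. The first term evaluated at $M_1$ is $O(|q|/|\omega|)$, and the second evaluated at $M_2/\omega$ is $O(|f|/|\omega|)$. Therefore, uniformly in $q$ and $f$,
\begin{equation}\label{eq:limit}
p(AP_\omega^{-1})\bb=L\begin{bmatrix}f(Z)\bb_1\\ q(R)\bs\end{bmatrix}+o(1)\,(|q|+|f|).
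\end{equation}
Taking $f=0$ and an optimal $q$ proves the upper bound.

For the lower bound we may assume $\sigma_k>0$. Then $\bs,R\bs,\dots,R^k\bs$ are independent, since otherwise we could cancel a power of the nonsingular matrix $R$ and obtain $q\in\Pi_k$ with $q(R)\bs=\mathbf 0$. The main term $\mathbf v$ of \eqref{eq:limit} is thus an injective linear function of the pair of polynomials $(f,q)$ of degree at most $k$. So the error term is $o(1)\|\mathbf v\|$, uniformly. Finally, $[-H,\ I]\mathbf v=q(R)\bs$, which gives $\|\mathbf v\|\ge\sigma_k(1+\|H\|^2)^{-1/2}$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:orders} are proved through four further lemmas. They bound the residual from above and from below by the same quantities, namely
\begin{equation}\label{eq:Phi}
\Phi_l:=\eta_l^{k_l}\prod_{m>l}|\mu_m/\mu_l|^{k_m},\qquad l=1,\dots,h,
\end{equation}
for nonnegative integers $k_1,\dots,k_h$.

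\begin{lemma}[Upper bound]\label{lem:upper}
Let $A$ be admissible with pattern $\cG$, let $\omega_i=\mu_{\ell(i)}$, and let $p(\lambda)=\prod_l(1-\mu_l\lambda)^{k_l}$ with fixed $k_l$. As $\max_l\delta_l\to0$, we have $\|p(AD_{\bw}^{-1})\|=O(\max_l\Phi_l)$.
\end{lemma}

\begin{proof}
Permute and group the blocks by level. We claim that the resulting $h\times h$ block form of $\hA$ is again normalized. The set of vertices of level at most $l$ is closed under taking descendants, so it is the disjoint union of the sets $\cT(i)$ over its maximal vertices $i$. No edge joins two of these sets, since an edge joins a vertex to an ancestor. Thus the $l$th leading submatrix is the direct sum of the principal submatrices on these $\cT(i)$.

The submatrix on $\cT(i)$ is also a direct summand of the original leading submatrix on $\{1,\dots,i\}$. It is therefore nonsingular, and its last pivot is the $i$th pivot of $\hA$, which is $I$. Every vertex of level $l$ is maximal, and its descendants have lower levels. So the $l$th grouped pivot is $I$, as claimed.

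Lemma~\ref{lem:split} now gives $M_l=I+O(\eta_l)$. In $p(M_l/\mu_l)$, a factor $I-(\mu_m/\mu_l)M_l$ is $O(1)$ for $m<l$, is $O(\eta_l)$ for $m=l$, and is $O(|\mu_m/\mu_l|)$ for $m>l$. Hence $p(M_l/\mu_l)=O(\Phi_l)$, while $V$ and $V^{-1}$ stay bounded.
\end{proof}

For the lower bound, we first show that a polynomial which works for one generic system works for all systems with the same pattern. This lets us test it on matrices of our own choosing.

\begin{lemma}[Transfer]\label{lem:transfer}
Given $\cG$ and $k$, there is $n_0$ such that the following holds for almost every $(A,\bb)$, general or symmetric, with block sizes at least $n_0$. Let $\mathcal F$ be a bounded family of complex normalized matrices with pattern $\cG$ and any fixed block sizes. Then there is $C$ such that
\[
\|p(J\Omega^{-1})\|\le C\,\|p(AD_{\bw}^{-1})\bb\|
\]
for all $J\in\mathcal F$, all weights $\bw$, and all $p\in\Pi_k$. Here $\Omega=\diag(\omega_iI)$ has the block sizes of $J$.
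\end{lemma}

\begin{proof}
For a walk $\pi=(i_0,\dots,i_m)$ in $\cG$, put $J_\pi:=J_{i_mi_{m-1}}\cdots J_{i_1i_0}$, with $J_\pi=I$ if $m=0$. Let $J$ be normalized, and write $K=J_{<i,<i}$, $X=J_{<i,i}$ and $Y=J_{i,<i}$. Then
\[
J_{ii}=I+YK^{-1}X,\qquad
\begin{bmatrix}K&X\\ Y&J_{ii}\end{bmatrix}^{-1}=
\begin{bmatrix}K^{-1}+K^{-1}XYK^{-1}&-K^{-1}X\\ -YK^{-1}&I\end{bmatrix}.
\]
By induction on $i$, each $J_{ii}$ is a finite linear combination of the $J_\pi$ over closed walks at $i$, with coefficients that depend only on $\cG$. Consequently there are an integer $\nu=\nu(\cG,k)$ and scalars $c_\pi=c_\pi(p,\bw)$ such that
\begin{equation}\label{eq:walks}
\big(p(J\Omega^{-1})\big)_{ij}=\sum_{\pi:\,j\to i,\ \mathrm{length}(\pi)\le\nu}c_\pi J_\pi
\end{equation}
for every normalized $J$ with pattern $\cG$, whatever its block sizes.

Suppose that, for each $i$, the vectors $\hA_\pi\bb_{i_0}$ are linearly independent, where $\pi=(i_0,\dots,i)$ runs over the walks of length at most $\nu$ ending at $i$. By \eqref{eq:walks}, the $i$th block of $p(\hA\Omega^{-1})\bb$ is the combination of these vectors with coefficients $c_\pi$. So $\max_\pi|c_\pi|\le C'\|p(\hA\Omega^{-1})\bb\|$, with $C'$ independent of $p$ and $\bw$. Using \eqref{eq:walks} again for $J\in\mathcal F$ gives the asserted inequality.

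Independence fails only where a product of Gram determinants vanishes, and this product is a rational function of $(A,\bb)$. It remains to give one admissible symmetric example where it does not vanish. Let $n_0$ be the number of walks of length at most $\nu$. Assign to each such walk $\pi$ its own coordinate vector $\be_\pi$, lying in the block where $\pi$ ends. Let the off-diagonal part of $A$ be $\sum_\pi(\be_\pi\be_{\pi'}^T+\be_{\pi'}\be_\pi^T)$, where $\pi$ has positive length and $\pi'$ is $\pi$ without its last vertex. Choose the diagonal blocks successively to make all pivots $I$, and put $\bb=\sum_i\be_{(i)}$. Then $A=\hA$ is symmetric with pattern $\cG$. By induction on the length, $\hA_\pi\bb_{i_0}$ equals $\be_\pi$ plus a combination of coordinate vectors of shorter walks. These vectors are independent.
\end{proof}

In the next two lemmas, $(A,\bb)$ is a fixed pair for which Lemma~\ref{lem:transfer} holds, $p\in\Pi_k$, and $\br:=p(AD_{\bw}^{-1})\bb$. If $j$ is the parent of $i$, fix a simple path $i,u_1,\dots,u_m,j$ in $\cG$, with $m\ge0$ and all $u_s\in\cT(i)\setminus\{i\}$. Such a path exists by the definition of the parent. Put
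\[
\phi_i(\lambda):=(1-\omega_i\lambda)\prod_{s=1}^m(1-\omega_{u_s}\lambda)^2,\qquad
t_i(\lambda):=\frac{\phi_i(\lambda)(1-\omega_j\lambda)}{1-\phi_i(\lambda)} .
\]
For two blocks with weights $(1,\omega)$, the relation $t=t_1(\lambda)$ is \eqref{eq:quad}.

\begin{lemma}[Test matrices]\label{lem:test}
For each $t_0>0$ there is $C$, independent of $p$ and $\bw$, such that $|p(\lambda)|\le C\|\br\|$ whenever $\phi_i(\lambda)\ne1$ and $|t_i(\lambda)|\le t_0$. Moreover, if all ratios $|\omega_{u_s}/\omega_i|$ are below a threshold depending only on $N$, then $\phi_i(\lambda)\neq1$ and
\begin{equation}\label{eq:tbound}
|t_i(\lambda)|\le\frac{2\,|1-\omega_i\lambda|\,|1-\omega_j\lambda|}{|\omega_i\lambda|}\qquad\text{for }0<|\omega_i\lambda|\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Give each block $u_s$ two coordinates, $u_s$ and $u_s'$, and every other block one. Consider the directed cycle
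\[
i\to u_1\to\dots\to u_m\to j\to u_m'\to\dots\to u_1'\to i
\]
of length $2m+2$. Let $J(t)$ be the identity matrix with the following changes. For each arc $x\to y$, the $(y,x)$ entry is $1$, except that the arc entering $j$ has entry $t$. The $(j,j)$ entry is $1+t$. This matrix has pattern $\cG$.

We check that $J(t)$ is normalized. For $a\le j$, the submatrix on the blocks before $a$ is the identity plus a nilpotent matrix, because it omits $j$. By the Neumann series, the term subtracted in the $a$th pivot is a signed sum over the segments of the cycle that leave block $a$ and return to it through blocks before $a$. For $a<j$ there are no such segments. Indeed, a returning segment passes through $j$, or else $a=u_s$ and it passes through $i>u_s$. For $a=j$ the only segment is the whole cycle, and the pivot is $(1+t)-(-1)^{2m}t=1$. The blocks after $j$ are decoupled identities.

Since the cycle has even length, its coordinates contribute the factor
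\[
\phi_i(\lambda)(1+t-\omega_j\lambda)-t
\]
to $\det(J(t)-\lambda\Omega)$. Thus $\lambda$ is an eigenvalue of $J(t)\Omega^{-1}$ when $t=t_i(\lambda)$, and then $|p(\lambda)|\le\|p(J(t)\Omega^{-1})\|$. Lemma~\ref{lem:transfer} with $\mathcal F=\{J(t):|t|\le t_0\}$ proves the first claim.

For the second, put $z=\omega_i\lambda$, and let $\varepsilon\le1$ bound the ratios $|\omega_{u_s}/\omega_i|$. For $|z|\le2$, the product $g:=\prod_s(1-\omega_{u_s}\lambda)^2$ equals $1+O(\varepsilon|z|)$. Hence $\phi_i=(1-z)(1+O(\varepsilon))$ and $1-\phi_i=zg+(1-g)=z(1+O(\varepsilon))$, which gives \eqref{eq:tbound} for small $\varepsilon$.
\end{proof}

Choose vertices $v_1,\dots,v_h$ such that $\ell(v_l)=l$ and $v_{l+1}$ is the parent of $v_l$. For arbitrary weights, set $\mu_l:=\omega_{v_l}$.

\begin{lemma}[Lower bound]\label{lem:lower}
There are $\delta_*,c>0$ with the following property. If $|\omega_i/\omega_j|\le\delta_*$ whenever $j$ is the parent of $i$, then for each $p\in\Pi_k$ there are nonnegative integers $k_l$ with $\sum_lk_l\le k$ and $\|\br\|\ge c\max_l\Phi_l$.
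\end{lemma}

\begin{proof}
Take $\delta_*\le1/4$ below the threshold of Lemma~\ref{lem:test}. Each $u_s$ is a descendant of $i$, so \eqref{eq:tbound} holds for every child $i$ and parent $j$. With $\delta=|\omega_i/\omega_j|$, it gives $|t_i|\le4$ on each of the discs $|1-\omega_i\lambda|\le\delta$ and $|1-\omega_j\lambda|\le\delta$. Applying Lemma~\ref{lem:test} to consecutive vertices of the chain, we obtain
\begin{equation}\label{eq:disc}
|p(\lambda)|\le C\|\br\|\qquad\text{whenever }|1-\mu_l\lambda|\le\eta_l,\quad l=1,\dots,h.
\end{equation}

Write $p(\lambda)=\prod_{s=1}^k(1-\theta_s\lambda)$, allowing $\theta_s=0$. Let $k_l$ count the $\theta_s$ in the annulus $\mathcal A_l:=\{\theta:\frac12<|\theta/\mu_l|<2\}$. These annuli are disjoint, so $\sum_lk_l\le k$. Fix $l$ and put $x_s:=\theta_s/\mu_l$. By Jensen's formula, the geometric mean of $|1-\theta_s\lambda|$ on the circle $|1-\mu_l\lambda|=\eta_l$ is $\max(|1-x_s|,\eta_l|x_s|)$. This is at least
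\[
\tfrac12\eta_l\ \text{ if }\theta_s\in\mathcal A_l,\qquad
\tfrac14|\mu_m/\mu_l|\ \text{ if }\theta_s\in\mathcal A_m\text{ with }m>l,\qquad
\tfrac12\ \text{ otherwise}.
\]
The maximum of $|p|$ on the circle is at least the product of these means, and hence at least $4^{-k}\Phi_l$. Comparison with \eqref{eq:disc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Take $\mu_l=\tau^{a_l}$ and $k_l=2^{h-l}$, so that $\sum_lk_l=2^h-1$. The gaps $a_{l+1}-a_l$ decrease with $l$, and the last gap is $1$. Thus $\Phi_h=\tau^{-1}$, and $\eta_l=\delta_l$ for $l<h$. Since $a_m\le0$, for $l<h$ we have
\[
-\log_\tau\Phi_l\ \ge\ 2^{h-l}(a_{l+1}-a_l)+(2^{h-l}-1)a_l\ =\ 2^{h-l}a_{l+1}-a_l\ =\ \frac{1-a_l}{2}\ \ge\ 1 .
\]
Consequently, for every $l$,
\begin{equation}\label{eq:Phibound}
\Phi_l\le\tau^{-1}\qquad\text{and}\qquad \Phi_l\le(|\mu_l|/\tau)^{1/2}.
\end{equation}
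The first inequality and Lemma~\ref{lem:upper} prove part 1.

\emph{Part 2.} Let $k=2^h-2$, and let $(A,\bb)$ be as in Lemma~\ref{lem:transfer}. Suppose that $\br\to\mathbf 0$ along some sequence of weights and polynomials in $\Pi_k$. We show by induction on $i$ that $\omega_i/\omega_j\to0$ whenever $j$ is the parent of $i$. By the induction hypothesis, $\omega_u/\omega_i\to0$ for every descendant $u$ of $i$, so \eqref{eq:tbound} eventually applies. If $|\omega_j/\omega_i|$ were bounded on a subsequence, then $t_i$ would be uniformly bounded on the circles $|\omega_i\lambda|=1$. By Lemma~\ref{lem:test}, the maximum of $|p|$ on these circles would tend to zero. This contradicts the maximum principle, since $p(0)=1$, and completes the induction.

Lemma~\ref{lem:lower} therefore applies far along the sequence, and gives integers $k_l$ with $\sum_lk_l\le k$ and all $\Phi_l<1$. From $\Phi_h<1$ we get $k_h\ge1$. For $l<h$,
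\[
1>\Phi_l\ge\delta_l^{\,k_l-\sum_{m>l}k_m},
\]
so $k_l\ge1+\sum_{m>l}k_m$. Hence $\sum_lk_l\ge2^h-1>k$, a contradiction.

\emph{Part 3.} CG minimizes the residual in the $A^{-1}$-norm. This norm does not depend on $\tau$, so the claim for CG follows from part 1. MINRES minimizes the residual in the $D_{\bw}^{-1}$-norm. Use the polynomial of part 1 with the signed weights $\mu_l=\pm\tau^{a_l}$, for which \eqref{eq:Phibound} still holds. By the proof of Lemma~\ref{lem:upper}, its residual has the form $\sum_lV_l\mathbf y_l$ with $\|\mathbf y_l\|=O(\Phi_l)\|\bb\|$. Lemma~\ref{lem:split} gives $|\mu_m|^{-1/2}\|V_{ml}\|=O(|\mu_l|^{-1/2})$ for all $m$ and $l$. By \eqref{eq:Phibound}, this residual has $D_{\bw}^{-1}$-norm $O(\tau^{-1/2})\|\bb\|$, and hence so does the MINRES residual. Finally, all $|\mu_l|\le1$, so the Euclidean norm is at most a constant times the $D_{\bw}^{-1}$-norm.
\end{proof}

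\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Here $\mu_l=\tau^{a_l}$ and $\eta_l=\tau^{-g_l}$, so the minimum of $\max_l\Phi_l$ over $\sum_lk_l\le k$ is $\tau^{-e_k}$. A parent has a higher level than its children, so all child-to-parent ratios tend to zero. The upper and lower bounds are now Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

For $a_l=l$, the number $e_k$ is a nonnegative integer. It is at least a given integer $e\ge0$ exactly when
\[
k_l\ge e+\sum_{m>l}(m-l)k_m\qquad(1\le l\le h)
\]
has a solution with $\sum_lk_l\le k$. The componentwise least solution is $k_l=ef_l$, where $f_l=1+\sum_{m>l}(m-l)f_m$. We have $f_h=1$ and $f_l=f_{l+1}+\sum_{m>l}f_m$. Downward induction gives $f_l=F_{2(h-l)+1}$ and $\sum_{m\ge l}f_m=F_{2(h-l)+2}$. Thus $e_k\ge e$ if and only if $k\ge eF_{2h}$.
\end{proof}

\section{An application in transport}\label{sec:transport}

The variable Eddington factor discretization studied in \cite{SO} has the matrix
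\[
\begin{bmatrix}M_t&-G\\ B&M_a\end{bmatrix},
\]
where $M_t$ and $M_a$ are mass matrices and $M_a$ vanishes in the absence of absorption. With absorption and an exact Schur complement, \cite{SO} reports twelve block-diagonal iterations against two to four block-triangular ones. Whenever this matrix is admissible, Theorem~\ref{thm:three} covers the exact Schur complement and Theorem~\ref{thm:two} covers any nonsingular lumped one.

When the Eddington tensor is $\frac13I$, multiplying the second block row by $-\frac13$ gives a symmetric matrix \cite{SO}. Its $(1,1)$-block is SPD and its $(2,2)$-block is negative semidefinite. For all matrices of this kind the constant can be made explicit.

\begin{proposition}[A uniform bound]\label{prop:sqd}
Let $A$ be a nonsingular symmetric $2\times2$ block matrix, with $A_{11}$ SPD and $A_{22}$ negative semidefinite. For $\omega\ge1$, let $Q_\omega:=\diag(A_{11},-\omega S)$. The residuals of MINRES preconditioned with $Q_\omega$ satisfy
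\[
\|\br_{3m}\|_{Q_\omega^{-1}}\le\omega^{-m}\|\bb\|_{Q_\omega^{-1}},\qquad
\|\br_{3m}\|_{Q_1^{-1}}\le\omega^{1/2-m}\|\bb\|_{Q_1^{-1}}\qquad(m\ge1).
\]
\end{proposition}

\begin{proof}
The matrix $-S$ is SPD, and $-S\succeq A_{12}^TA_{11}^{-1}A_{12}$. So $H:=A_{11}^{-1/2}A_{12}(-S)^{-1/2}$ has norm at most one, and
\[
Q_\omega^{-1/2}AQ_\omega^{-1/2}=\begin{bmatrix}I&\omega^{-1/2}H\\ \omega^{-1/2}H^T&\omega^{-1}(H^TH-I)\end{bmatrix}.
\]
By the singular value decomposition of $H$, each eigenvalue satisfies $(\lambda-1)(\omega\lambda+1)=w\lambda$ for some $w\in[0,1]$. One root of this quadratic is at least $1$, and the product of the roots is $-1/\omega$. Hence $\lambda\ge-1/\omega\ge-1$. For $p(\lambda)=(1-\lambda)^2(1+\omega\lambda)$, using the quadratic twice gives
\[
0\le p(\lambda)=w\lambda(\lambda-1)=\frac{w\,(1-(1-w)\lambda)}{\omega}\le\frac{w(2-w)}{\omega}\le\frac1\omega .
\]
The polynomial $p^m$ proves the first bound. The second follows from $Q_1\preceq Q_\omega\preceq\omega Q_1$.
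\end{proof}

For example, with $\omega=10^4$, nine iterations reduce the residual by a factor of $10^{-10}$ in the $Q_1^{-1}$-norm, which does not involve the weight. In the symmetric case this holds for every mesh and every nonnegative absorption for which the system is nonsingular. It is an exact-arithmetic guarantee, and we have not run numerical experiments.

\section{Conclusions}

In exact arithmetic, one scalar restores the iteration counts that block-diagonal preconditioning loses when $A_{22}\neq\mathbf 0$. A large weight gives three iterations to any tolerance with an exact Schur complement and, in the limit, two iterations per Schur-complement iteration with an approximate one. Under the hypotheses of Theorem~\ref{thm:three}, only blocks relatively close to large multiples of the Schur complement make the three-step ideal GMRES bound small. This is one answer to the optimality question raised in \cite{SO}.

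With more blocks, the best generic count for large block sizes is exactly $2^h-1$. Weights are therefore an attractive substitute for a triangular solve when the elimination tree is shallow, and an exponentially costly one when it is deep. How much of the two-block result survives rounding errors in GMRES and MINRES remains open.

\end{document}
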